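# Classification of Observable Pairwise Graphical Models with Finite Dimensional Exact Messages on Loopy Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many real numbers are needed to transmit an exact message in a hidden pairwise graphical model on a general state space. The model has positive, bounded, continuous kernels and satisfies smoothness, moment and observability assumptions. The degrees of the graph are not restricted. We show that the size of a message is bounded in terms of the number $k$ of its variables if and only if the interacting part of the state splits into independent Gaussian and finite components. Graphs of treewidth two already force this splitting, while trees do not. The size is then $\sum_t(q_t^k-1)+O(k^2)$, where $q_t$ is the number of states of the $t$-th finite component of a suitable splitting. We also consider graphs that become forests when $k$ special nodes are removed. There, every model whose interacting part is not Gaussian needs size $\Omega(2^k)$, and if its state space is connected, no finite size suffices for large $k$.

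*Key words:* Graphical models, message passing, loopy graphs, sufficient statistics, finite dimensional filters, non-Gaussian inference

## 1 Introduction

Inference in a graphical model is usually organized around messages. A part of the graph that meets the rest in $k$ nodes is integrated out, and the resulting function of $k$ variables takes its place; see [13,7]. For this to compress the data, the function must be determined by a list of numbers whose length does not grow with the part it summarizes.

Two cases are classical. If each variable takes $q$ values, a message is a table with $q^k$ entries. If the variables are jointly Gaussian, it is the exponential of a quadratic with $O(k^2)$ coefficients. Elsewhere, messages are commonly approximated, for example by samples [16]. Even a combination of the two cases can fail: discrete variables that steer Gaussian ones produce growing mixtures, and make inference NP-hard on polytrees [9].

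The small size of Gaussian messages is what makes loops affordable. Plarre and Kumar [14] pass messages along a spanning tree and reduce the model to a linear system on $L$ "special" nodes, the endpoints of the remaining edges. They obtain the exact means and variances of $N$ variables in $O(NL^2)$ operations. In [10] it is shown that any set of nodes whose removal leaves a forest can serve as the special nodes. A recent scheme based on enlarged neighborhoods is given in [17]. At the end of [14] it is asked whether such methods survive without the Gaussian assumption.

Necessary conditions are known for the simplest graphs. For independent observations of one variable, the Pitman-Koopman-Darmois theorem says that, under regularity conditions, a sufficient statistic of bounded dimension exists only in an exponential family [6,2]. Similar conditions hold for finite dimensional filters on chains [15,3]. These results do not single out the two classical cases, and on trees they cannot, as the autoregressive gamma kernel [4] shows. We know of no earlier classification for graphs with loops.

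We give such a classification under the assumptions of Section 2, which include positive kernels and observability, and allow nodes of any degree. There are two results.

- Suppose that the graph is a forest apart from $k$ special nodes, in the sense of [10]. The forest can always be summarized by $o(2^k)$ numbers only if the model is Gaussian, up to a change of variables and a part of the state that does not interact. On a connected state space, any finite bound depending only on $k$ forces the same conclusion (Theorem 1).
- On general graphs, messages have size bounded in terms of $k$ exactly when the model splits into independent Gaussian and finite components. Messages to a single node in graphs of treewidth two already decide the matter. We determine the size up to $O(k^2)$ (Theorem 2).

The lower bounds apply to all continuous encodings and use no complexity assumption.

The proofs use loops to place many copies of an interaction in parallel. The number of copies can then be treated as a real parameter, and differentiation at zero produces cumulants. Three ideas are borrowed. The linear span of log likelihood ratios is Dynkin's [2]. Interpolation in the number of parallel paths is standard in counting complexity [1,5]. The principle that one non-Gaussian element generates all polynomials has an analogue in quantum control [11].

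Section 2 describes the models, and Section 3 identifies message size with a linear dimension. Section 4 reviews cumulants. Sections 5 and 6 introduce probes and use them to find the structure of the kernels. Theorems 1 and 2 are proved in Sections 7 and 8. Section 9 compares the sizes and gives examples, and Section 10 discusses the limits of the results.

## 2 The setting

A *model* consists of three objects:

- A Polish state space $\Omega$, with a $\sigma$-finite Borel measure $\mu$ that charges every nonempty open set.
- A finite set $\Psi$ of continuous kernels $\psi:\Omega\times\Omega\to(0,1]$, which contains the transpose $\psi^T$ of each of its members.
- A likelihood $\varphi_y(x)>0$, where $y$ ranges over a connected open subset of a Euclidean space.

A *graph* is a finite simple graph with a kernel from $\Psi$ on each edge. Node $i$ has a state $x_i$ and one observation $y_i$, and the posterior is

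$$p(dx\mid y)\propto\prod_{(i,j)}\psi_{i,j}(x_i,x_j)\prod_i\varphi_{y_i}(x_i)\,\mu(dx_i).\tag{1}$$

We assume the following throughout.

**(A1) Smoothness.** The map $y\mapsto\varphi_y$ is continuously differentiable into $L^1(\mu)$.

**(A2) Moments.** There is a measurable $b:\Omega\to[1,\infty)$ such that $|\log\psi(x,x')|\le b(x)+b(x')$ for all $\psi\in\Psi$, and $\int b^n\varphi_y\,d\mu<\infty$ for all $n$ and $y$.

**(A3) Observability.** Let $f$ be continuous with $f/b$ bounded. If, at every node $i$ of every tree, the posterior mean of $f(x_i)$ does not depend on the observations, then $f$ is constant.

For example, let $\Omega=\mathbb R$, let $\mu$ be finite with all moments, and let $\log\psi$ grow at most polynomially. The assumptions then hold for additive Gaussian, logistic or Student noise. The tree with one node gives (A3), because the characteristic function of the noise has no zeros.

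Choose a set $B$ of $k$ *boundary* nodes, and call the other nodes *interior*. The *message* from the interior to $B$ is

$$m(x_B;y)=\int\prod_{(i,j)}\psi_{i,j}(x_i,x_j)\prod_{i\notin B}\varphi_{y_i}(x_i)\,\mu(dx_i),\tag{2}$$

where $y$ collects the interior observations. It is positive, continuous in $x_B$, and continuously differentiable in $y$.

The message has *size at most $n$* if there is a continuous statistic $t(y)\in\mathbb R^n$ such that $t(y)=t(y')$ implies $m(\cdot;y)\propto m(\cdot;y')$. Encoding and decoding may depend on the graph and be arbitrarily expensive. Several rounds of continuous communication do not help to convey the message, since once the receiver's data are fixed, everything it receives is one such statistic.

We consider the supremum of the size over three classes of graphs:

- $d(k)$, over all graphs with $k$ boundary nodes;
- $d_F(k)$, over graphs with $k$ boundary nodes whose interior is a forest, so that $B$ is a set of special nodes;
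- $d_{\rm tw}$, over graphs of treewidth at most two with one boundary node.

Both $d$ and $d_F$ are nondecreasing, and $d_F(1)\le d_{\rm tw}\le d(1)$.

We say that the model *splits* if there are continuous maps $Z:\Omega\to\mathbb R^r$ and $S_1,\dots,S_s$, where $S_t$ takes exactly $q_t\ge2$ values, and bounded positive functions $a_\psi$, with the following two properties.

**(S1)** For polynomials $Q_\psi$ of degree at most two and positive tables $\chi_{\psi,t}$,

$$\psi(x,x')=a_\psi(x)\,a_{\psi^T}(x')\,e^{Q_\psi(Z(x),Z(x'))}\prod_{t=1}^s\chi_{\psi,t}(S_t(x),S_t(x')).\tag{3}$$

**(S2)** For every $y$ and all integers $n_\psi\ge0$, under the probability measure proportional to $\varphi_y\prod_\psi a_\psi^{n_\psi}\,\mu$, the variables $Z,S_1,\dots,S_s$ are independent and $Z$ is a nondegenerate Gaussian vector.

We allow $r=0$ and $s=0$. In a split model, on every graph, the fields $(Z(x_i))_i$ and $(S_t(x_i))_i$ are independent under (1). The first is a Gaussian graphical model and the others are finite state graphical models. Given these fields, the $x_i$ are independent. We call the model *Gaussian* if it splits with $s=0$.

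Three conventions are used below.

1. We fix one observation value $y^\circ$, and let $\nu$ be the probability measure proportional to $\varphi_{y^\circ}\mu$.
2. The symbol $\partial$ denotes the derivative in one coordinate of $y$. The function $\partial\log m(\cdot;y)$ is a *score*.
3. A *test* for a finite dimensional space of functions is a finite linear combination of point evaluations that vanishes on the space. A function killed by all tests belongs to the space. Hence the space is closed under pointwise limits, and under differentiation and integration in parameters.

## 3 The messages

Fix one of the three classes. Let $\mathcal L$ be the linear span of the constants and of all functions $\log m(\cdot;y)-\log m(\cdot;y')$, as the graph ranges over the class. By convention 3, if either $\mathcal L$ or the span of the constants and scores is finite dimensional, the two spaces coincide.

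Suppose that $\dim\mathcal L=n+1$. Choose points $x^0,\dots,x^n$ whose values determine an element of $\mathcal L$. The numbers $\log m(x^a;y)-\log m(x^0;y)$, $1\le a\le n$, then show that every message has size at most $n$.

Conversely, take $n$ scores that are linearly independent modulo constants. Each comes from a graph, an observation vector and a coordinate. Delete the edges inside $B$, which does not change the scores, and glue the $n$ graphs along $B$. The new graph is in the same class, and its message is the product of the $n$ messages.

Vary only the $n$ chosen coordinates. For suitable points $x^0,\dots,x^n$, the map from these coordinates to $(\log m(x^a)-\log m(x^0))_a$ has a nonsingular Jacobian. Any statistic that determines the message is therefore injective on an open subset of $\mathbb R^n$. By invariance of domain, it has at least $n$ components. We have obtained the following.

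**Lemma 1.** *In each of the three classes, the supremum of the size equals $\dim\mathcal L-1$.*

The same Jacobian shows that specifying these $n$ numbers to accuracy $\varepsilon$ takes $n\log_2(1/\varepsilon)-O(1)$ bits. So the lower bounds also have a meaning for quantized messages.

Now suppose that the model splits, and insert (3) into (2). By (S2), the integral is a product of a Gaussian integral and $s$ finite sums. Apart from a factor that does not depend on $y$, the logarithm of the message is a quadratic in $(Z(x_l))_{l\in B}$ plus, for each $t$, a function of $(S_t(x_l))_{l\in B}$. Lemma 1 gives

$$d(k)\le\frac{rk(rk+3)}2+\sum_{t=1}^s(q_t^k-1).\tag{4}$$

## 4 Review of cumulants

For random variables with all moments, $\operatorname{cum}(\xi_1,\dots,\xi_n)$ is the coefficient of $\beta_1\cdots\beta_n$ in the formal series $\log E\exp\sum_e\beta_e\xi_e$. We need four facts.

**(C1)** The cumulant is symmetric and multilinear. For $n\ge2$ it is unchanged when a constant is added to an entry. It depends only on expectations of products of distinct entries. Hence a random element that is independent of everything else, and occurs in only one entry, may be averaged out of that entry.

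**(C2)** If $(\xi_1,\dots,\xi_n,U)$ is independent of $(U',\eta_1,\dots,\eta_{n'})$, where $U$ and $U'$ are vectors, then

$$\operatorname{cum}(\xi_1,\dots,\xi_n,U^TJU',\eta_1,\dots,\eta_{n'})=\operatorname{cum}(\xi_1,\dots,\xi_n,U)^TJ\operatorname{cum}(U',\eta_1,\dots,\eta_{n'}).\tag{5}$$

This is a special case of the formula in [8]. To check it, differentiate the generating series in the middle parameter at zero. The result is a tilted mean of $U^TJU'$, which factors by independence.

**(C3)** A random variable with all moments and only finitely many nonzero cumulants is Gaussian, possibly degenerate. Indeed, its moment generating function is the exponential of a polynomial, and by Marcinkiewicz's theorem [12] such a polynomial has degree at most two.

**(C4)** Let $\sigma$ be a finite signed measure on $(0,1]^n$. If $\int\prod_e z_e^{\beta_e}\,\sigma(dz)=0$ for all sufficiently large integers $\beta_e$, then $\sigma=0$, by the Weierstrass theorem.

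The last fact allows a bounded positive factor $W$ to be removed from a distribution $P$. Suppose that a cumulant vanishes under the distribution proportional to $W^nP$ for all large $n$. Rescale so that $W\le1$, clear denominators, and write each product of integrals as one integral over independent copies. The identity takes the form in (C4), with $z$ the product of the copies of $W$. It therefore holds for $n=0$ as well. The same argument applies to an equality of means under $W^nP$ and $W^nP'$.

## 5 Probes

In this section we assume that $\mathcal L$ is finite dimensional. For $\psi\in\Psi$, let

$$R_\psi(x,x')=\int\psi(x,z)\psi(x',z)\,\nu(dz),\qquad K_\psi=\log R_\psi .$$

Up to a constant, $R_\psi$ is the interaction created by a path of length two whose middle node has observation $y^\circ$. It is symmetric and continuous. By (A2) and Jensen's inequality, $0\le-K_\psi(x,x')\le C(b(x)+b(x'))$ for a constant $C$.

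Start from an interior forest $H$ and isolated boundary nodes. A *probe* $e$ consists of two distinct nodes $i,j$, at least one of them interior, and a kernel $\psi$. We write $K_e=K_\psi(x_i,x_j)$. A list of probes is *admissible* if $H$ remains a forest when the probes between interior nodes are added as edges. For the class defining $d_F$, we require instead that each probe have one end in $B$.

Given an admissible list, let $m_\beta$ be the integral (2) with the additional factor $\exp\sum_e\beta_eK_e$, where $\beta_e\ge0$. If the $\beta_e$ are integers, this is, up to a constant, the message of the graph in which each probe is replaced by $\beta_e$ parallel paths of length two.

That graph belongs to the class under consideration. For $d_F$, the new nodes are leaves of the interior. For $d_{\rm tw}$, a forest plus one node has treewidth at most two, and replacing edges by parallel paths preserves this. Thus the scores of $m_\beta$ lie in $\mathcal L$ for integer $\beta$.

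Let $f\mapsto\sum_a\gamma_af(x^a)$ be a test for $\mathcal L$. For integer $\beta$ we have

$$\sum_a\gamma_a\,\partial m_\beta(x^a;y)\prod_{a'\ne a}m_\beta(x^{a'};y)=0 .$$

Write each factor as an integral over its own copy of the interior variables, and let $z_e$ be the product of $e^{K_e}$ over the copies. The left side becomes $\int\prod_ez_e^{\beta_e}\,\sigma(dz)$, where $\sigma$ is finite and does not depend on $\beta$. By (C4), the identity holds for all real $\beta\ge0$.

Hence the scores of $m_\beta$ lie in $\mathcal L$ for real $\beta$. We may integrate them along a path from $y'$ to $y$. We may also take one sided derivatives in $\beta$, because the $K_e$ are nonpositive and have all moments. This gives the next statement.

**Lemma 2.** *For admissible probes $1,\dots,n$ and real $\beta\ge0$, the function $\log m_\beta(\cdot;y)-\log m_\beta(\cdot;y')$ and all its derivatives in $\beta$ belong to $\mathcal L$. In particular,*

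$$\operatorname{cum}_y(K_1,\dots,K_n)-\operatorname{cum}_{y'}(K_1,\dots,K_n)\in\mathcal L,\tag{6}$$

*where $x_B$ is held fixed and the cumulants are taken under the posterior of $H$.*

## 6 Structure of the kernels

We now assume that $d_F(1)<\infty$, and use the corresponding space $\mathcal L$. Apply (6) with one probe, from the boundary node to a node of a tree. For any test, the function $z\mapsto\sum_a\gamma_aK_\psi(x^a,z)$ then satisfies the hypothesis of (A3), and so it is constant.

Let $K_\psi^\circ$ be $K_\psi$ centered in both variables with respect to $\nu$. By what was just shown, every section $K_\psi^\circ(\cdot,z)$ is killed by all tests, and lies in $\mathcal L$. Let $u=(u_1,\dots,u_p)^T$ be an orthonormal basis, in $L^2(\nu)$, of the span of these sections over all $z$ and $\psi$. Then $u$ is continuous, $|u|/b$ is bounded, and $u$ has mean $0$ and covariance $I$ under $\nu$.

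Write $K_\psi^\circ(x,z)=u(x)^Tv(z)$. By symmetry this also equals $v(x)^Tu(z)$. Integrating against $u(x)\,\nu(dx)$ shows that $v$ is a linear function of $u$. Therefore

$$K_\psi(x,x')=c_\psi(x)+c_\psi(x')+u(x)^TJ_\psi u(x').\tag{7}$$

The matrices $J_\psi$ are symmetric, and their ranges span $\mathbb R^p$ by the choice of $u$. By (A3), the differences $E_yu(x_i)-E_{y'}u(x_i)$ of posterior means in trees also span $\mathbb R^p$.

The statistic $u$ carries all the interaction. Suppose that $u(x)=u(\tilde x)$. Then (7) gives $R_\psi(x,\tilde x)^2=R_\psi(x,x)R_\psi(\tilde x,\tilde x)$. This is equality in the Cauchy-Schwarz inequality, so $\psi(x,\cdot)$ and $\psi(\tilde x,\cdot)$ are proportional. The same holds for $\psi^T$. With $a_\psi(x)=\int\psi(x,z)\,\nu(dz)$, the function

$$\rho_\psi(x,x')=\frac{\psi(x,x')}{a_\psi(x)\,a_{\psi^T}(x')}$$

thus depends only on $(u(x),u(x'))$. It is a Borel function of this pair, since $\Omega$ is Polish.

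Suppose now that, in orthonormal coordinates, $u=(Z,S_1,\dots,S_s)$, where each $S_t$ takes finitely many values. Suppose also that on every tree the corresponding fields are independent, and that the field of $Z$ is Gaussian.

The measure in (S2) is the posterior at the center of a star whose leaves have observation $y^\circ$. So (S2) holds, and $Z$ is nondegenerate because that measure is equivalent to $\nu$.

Next take a single edge with both observations equal to $y^\circ$. Up to a constant, $\rho_\psi$ is the density of the law of $(u(x),u(x'))$ with respect to the product of its two marginals. Both laws are products over the components, so the density is a product too. The factor belonging to $Z$ is a ratio of nondegenerate Gaussian densities. This gives (3) almost everywhere, and hence everywhere by continuity. We record the conclusion.

**Lemma 3.** *If $u=(Z,S_1,\dots,S_s)$ with finite valued $S_t$, and on every tree and for every $y$ these fields are independent with the first one Gaussian, then the model splits with these maps.*

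Both remaining arguments use the following objects. Given a tree, observations $y$, and nodes $i_1,\dots,i_n$ with $n\ge2$ and repetitions allowed, the associated *cumulant form* is

$$\kappa_y(v_1,\dots,v_n)=\operatorname{cum}_y\big(v_1^Tu(x_{i_1}),\dots,v_n^Tu(x_{i_n})\big).$$

## 7 Messages in forests with special nodes

In this section we assume that $d_F(k)<\infty$ for all $k$. The argument has three stages. First we show that either the size is exponential or high cumulants do not depend on the observations. In the second case we find scores that are polynomials in $u$. Finally we use them to show that the high cumulants vanish.

Choose states $x^0,\dots,x^p$ whose images under $u$ span $\mathbb R^p$ affinely. A *weight* is a positive multiple of $\prod_{\psi,l}R_\psi(x^l,\cdot)^{\beta_{\psi,l}}$, with real exponents $\beta_{\psi,l}\ge0$. In a *weighted tree*, the likelihood at each node is multiplied by a weight, and cumulant forms are defined as before. By (7),

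$$K_\psi(x,x')-K_\psi(x^0,x')=c_\psi(x)-c_\psi(x^0)+(u(x)-u(x^0))^TJ_\psi u(x').\tag{8}$$

The vectors $J_\psi(u(x^l)-u(x^0))$ span $\mathbb R^p$. Hence, if $w$ is the product with all exponents equal to one, then $we^{\theta^Tu}$ is a weight for all small $\theta$.

### 7.1 Stage 1: Dependence of cumulants on the observations

Let $k\ge p+2$, and freeze $p+1$ boundary variables at $x^0,\dots,x^p$. Call the others *free*. Probes to the frozen nodes place arbitrary weights on a tree. Further probes, differentiated at exponent zero, give cumulants in the weighted tree. By (8) and (C1), their entries may be any $\theta^Tu(x_i)$, or any $u(x_l)^TJ_\psi u(x_i)$ with $l$ free.

Let $\Delta\kappa=\kappa_y-\kappa_{y'}$, for a cumulant form of a weighted tree whose first $j$ arguments are at one node. By Lemma 2, for free nodes $l_1,\dots,l_j$, the function

$$\Delta\kappa\big(J_\psi u(x_{l_1}),\dots,J_\psi u(x_{l_j}),v_1,\dots,v_n\big)\tag{9}$$

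is the restriction of an element of $\mathcal L$.

Let $\mathcal P$ be the span of all homogeneous polynomials $z\mapsto\Delta\kappa(J_\psi z,\dots,J_\psi z,v_1,\dots,v_n)$ obtained in this way. A directional derivative of such a generator is a multiple of another generator. So $\mathcal P$ is closed under differentiation, and therefore under translation.

Suppose that the degrees in $\mathcal P$ are unbounded. By differentiation, there is a nonzero generator of every degree. Thus each nonempty set of free nodes supports a nonzero function (9) that is multilinear in their $u(x_l)$. Since $u$ is centered, these functions are orthogonal to each other and to the constants under the product of copies of $\nu$. By Lemma 1,

$$d_F(k)\ge2^{k-p-1}-1.\tag{10}$$

If $\Omega$ is connected, the degrees cannot be unbounded. To see this, let $V$ be the Zariski closure of $u(\Omega)$ in $\mathbb C^p$, and allow complex coefficients in $\mathcal P$. By (9) with one free node, the restriction of $\mathcal P$ to $u(\Omega)$, and hence to $V$, is finite dimensional.

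Let $\tau$ be tangent to $V$ at a smooth point, and let $\gamma(\varepsilon)$ be an analytic arc in $V$ through that point with $\gamma'(0)=\tau$. For homogeneous $P\in\mathcal P$ of degree $j$, the germs

$$P(\gamma(\varepsilon)-\gamma(0))=P(\tau)\varepsilon^j+O(\varepsilon^{j+1})$$

lie in one finite dimensional space. Germs with different orders of vanishing are independent. So for some $j$ we have $P(\tau)=0$ for all homogeneous $P\in\mathcal P$ of degree $j$. Applying this to the derivatives of any homogeneous element, we find that the $j$-th derivative in direction $\tau$ kills $\mathcal P$.

The tangent vectors span $\mathbb C^p$. Indeed, a linear form that kills them all is constant on each irreducible component of $V$. It then takes finitely many values on the connected set $u(\Omega)$, so it is constant there, and it must be zero. Thus the degree is bounded along each vector of a basis, and the total degree is bounded.

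For the rest of the section, let $\Omega$ be arbitrary and suppose that all degrees in $\mathcal P$ are less than some $n_0\ge2$. By polarization, $\Delta\kappa$ vanishes when $n_0$ arguments at one node lie in the range of one $J_\psi$. These ranges span $\mathbb R^p$. With $n_1=|\Psi|n_0$, we obtain:

**(∗)** *In every weighted tree, a cumulant form with at least $n_1$ arguments at one node does not depend on $y$.*

### 7.2 Stage 2: Polynomial scores

Take a tree $H'$, a node $j$ of it with posterior $P_y$, and an integer $n\ge2$. Define

$$M_y(\theta)=\int e^{\theta^Tu}\,w^n\,dP_y$$

on the interior $\Theta$ of the set where $e^{\theta^Tu}w^n$ is bounded. The set $\Theta$ is convex and contains $0$. By (∗), $\log M_y-\log M_{y'}$ is a polynomial of degree less than $n_1$ near $0$, and by analyticity on all of $\Theta$. Therefore $\pi=\partial\log M_y$ is also a polynomial.

Join $j$ to a node $i$ of another tree $H$ by the path that realizes $R_\psi$. Give $j$ the weight $w^ne^{\theta^Tu}/R_\psi(x^0,\cdot)$, with $\theta$ small. By (8), the message sent to $i$ is proportional to

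$$m_y(x)=e^{c_\psi(x)}M_y\big(\theta+J_\psi(u(x)-u(x^0))\big).$$

The argument of $M_y$ lies in $\Theta$, because $R_\psi\le1$ and $\theta$ may vary in an open ball. Up to a constant, the score of this message is $g(u(x))$, where

$$g(z)=\pi\big(\theta+J_\psi(z-u(x^0))\big).\tag{11}$$

Attach $N\ge1$ copies of this branch at $i$. Let $\xi_1,\dots,\xi_h$ be coordinates of $u$ at nodes of $H$, where $h$ is at least $n_1$ times the number of nodes of $H$. By (∗), their cumulant does not depend on the observations in the first copy. We may differentiate it, since $m_y$ is differentiable in the supremum norm by (A1). This gives

$$\operatorname{cum}\big(g(u(x_i)),\xi_1,\dots,\xi_h\big)=0\tag{12}$$

under the posterior of $H$ multiplied by $m_y(x_i)^N$. By (C4), equation (12) holds under the posterior of $H$ itself.

Call a polynomial $g$ *terminating* if, for every tree $H$, node $i$ and observation vector, (12) holds for all large $h$. Let $\mathcal G$ be the span of the constants and all polynomials (11). We have shown that its elements are terminating. A small translation of $z$ in (11) is a small change of $\theta$, so $\mathcal G$ is closed under differentiation.

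### 7.3 Stage 3: Gaussianity

Let $\xi$ list all coordinates of $u$ at all nodes of $H$. The cumulants in (12) are the Taylor coefficients of the formal series

$$\langle g\rangle=E\big[g(u(x_i))e^{\lambda^T\xi}\big]\big/E\big[e^{\lambda^T\xi}\big].$$

So $g$ is terminating exactly when this series is always a polynomial in $\lambda$. For a linear form $\ell$ we have $\langle\ell g\rangle=D_\ell\langle g\rangle+\langle\ell\rangle\langle g\rangle$, where $D_\ell$ is a directional derivative in $\lambda$. Let $W$ be the space of terminating linear forms. It follows that all polynomials in the forms of $W$ are terminating.

Every element of $\mathcal G$ is such a polynomial. Otherwise, take an exception $g$ of least degree, and coordinates $(z',z'')$ in which $z'$ is a basis of $W$. All first derivatives of $g$ depend only on $z'$. Hence $g$ is a polynomial in $z'$ plus a linear form in $z''$. That linear form is terminating, so it is zero, which is a contradiction.

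Suppose that $W$ annihilates some $z_0\ne0$, and choose $\psi$ with $\theta_0=J_\psi z_0\ne0$. Every $g\in\mathcal G$ is constant in direction $z_0$. By (11), every $\pi$ is constant in direction $\theta_0$. Therefore the mean of $\theta_0^Tu$ under the distribution proportional to $w^nP_y$ does not depend on $y$, for any $H'$, $j$ and $n\ge2$. By (C4) the same is true for $n=0$, which contradicts (A3).

Thus all linear forms are terminating. By (C3), applied to linear combinations, the field $(u(x_i))_i$ is Gaussian on every tree. By Lemma 3 the model is Gaussian.

For a model that is not Gaussian, then, either some $d_F(k)$ is infinite or the degrees in $\mathcal P$ are unbounded. The second case gives (10), and is impossible when $\Omega$ is connected. Together with (4), this proves the first result.

**Theorem 1.** *Let a model as in Section 2 satisfy (A1)–(A3). If it is Gaussian, then $d_F(k)=O(k^2)$. If it is not, there is a $k_0$ such that $d_F(k)\ge2^{k-k_0}-1$ for all $k\ge k_0$. If it is not Gaussian and $\Omega$ is connected, then $d_F(k)=\infty$ for all large $k$.*

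## 8 Messages in general loopy graphs

We now let $\mathcal L$ belong to the class defining $d_{\rm tw}$ or $d(k)$, and assume that it is finite dimensional. Probes may then join interior nodes, and this allows a complete classification.

### 8.1 Stage 1: Chains of probes

Consider, in a cumulant (6) with at least two entries, a probe from an interior node $i$ to a separate tree that meets no other probe. By (C1) and (7), its entry can be replaced by $c_\psi(x_i)+u(x_i)^TJ_\psi\bar u$, where $\bar u$ is the posterior mean of $u$ at the far end.

Affine combinations of such means give every vector in $\mathbb R^p$. By multilinearity, we may therefore use the entries $c_\psi(x_i)$, and all *linear* entries $\theta^Tu(x_i)$. Subtracting the terms $c_\psi$, we may also replace any probe by the *bilinear* entry $u(x_i)^TJ_\psi u(x_j)$. The lists of probes remain admissible.

Next, let the last entry be a probe to a separate tree, and let $y$ and $y'$ differ only on that tree. The difference (6) is then a single cumulant, with last entry $u(x_i)^TJ_\psi(\bar u_y-\bar u_{y'})$. These entries span all linear ones. Hence *an admissible cumulant of linear and bilinear entries, with at least one linear entry, itself belongs to $\mathcal L$.*

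Fixing all but two arguments of a cumulant form gives a bilinear form $v^TCv'$. We call $C$ a *cumulant matrix*. Transposes of cumulant matrices are cumulant matrices, and so is $I$, the covariance of $u$ under $\nu$. Let $\mathcal A$ be the span of the products

$$J_{\psi_0}C_1J_{\psi_1}\cdots C_hJ_{\psi_h},\qquad h\ge0,\tag{13}$$

where the $C_a$ are cumulant matrices. It is an algebra closed under transposition. It contains the invertible matrix $\sum_\psi J_\psi^2$, and hence $I$, by the Cayley-Hamilton theorem. It therefore contains every cumulant matrix $C=ICI$.

Let $\kappa$ be a cumulant form of order $n+1$, and let $j\le n$. We claim that for $A_1,\dots,A_j\in\mathcal A$ and $l_1,\dots,l_j\in B$, not necessarily distinct,

$$\kappa\big(A_1u(x_{l_1}),\dots,A_ju(x_{l_j}),v_{j+1},\dots,v_{n+1}\big)\in\mathcal L.\tag{14}$$

It suffices to treat matrices $A_a$ of the form (13). For each cumulant matrix in $A_a$, take a separate copy of the tree that defines it, with linear entries for its fixed arguments. Join these trees by bilinear entries into a chain, running from the $a$-th node of $\kappa$ to the boundary node $l_a$. Use linear entries for $v_{j+1},\dots,v_{n+1}$. The list is admissible and has a linear entry, so its cumulant lies in $\mathcal L$. Repeated use of (5) shows that this cumulant is (14).

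### 8.2 Stage 2: Decomposition

Since $\mathcal A$ is closed under transposition, $\mathbb R^p$ is an orthogonal sum of minimal invariant subspaces. Let $u^E$ be the projection of $u$ on one of them, $E$. A cumulant form vanishes when two of its arguments lie in different summands, because its value is $v^TCv'$ with $C\in\mathcal A$.

Suppose that the field $(u^E(x_i))_i$ fails to be Gaussian for some tree and some $y$. By (C3), there are cumulant forms of arbitrarily large order with

$$\kappa(v_1,\dots,v_{n+1})\ne0,\qquad v_1,\dots,v_{n+1}\in E.\tag{15}$$

We show that every linear map of $E$ is the restriction of an element of $\mathcal A$. Let $T$ commute with $\mathcal A$ on $E$. Its symmetric and antisymmetric parts then do so too. The symmetric part is scalar, since its eigenspaces are invariant. The antisymmetric part $U$ is either zero or invertible, since its kernel is invariant.

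Because $U$ commutes with all cumulant matrices, moving it from one argument of $\kappa$ to another changes the sign. For a form of order at least three and arguments in $E$,

$$\kappa(Uv,v',v'',\dots)=-\kappa(v,Uv',v'',\dots)=\kappa(v,v',Uv'',\dots)=-\kappa(Uv,v',v'',\dots).$$

An invertible $U$ would thus contradict (15). So only scalars commute with $\mathcal A$ on $E$, and the double commutant theorem gives the assertion.

Given $\theta_1,\dots,\theta_j\in E$, choose (15) with $n\ge j$, and choose $A_a\in\mathcal A$ acting on $E$ as $v_a\theta_a^T$. Since $v_{n+1}\in E$, the components of $A_au$ outside $E$ do not contribute to (14). That function therefore equals

$$\kappa(v_1,\dots,v_{n+1})\prod_{a=1}^j\theta_a^Tu(x_{l_a}).$$

Hence *$\mathcal L$ contains every polynomial in $(u^E(x_l))_{l\in B}$.* Polynomials on an infinite set span an infinite dimensional space, so $u^E$ takes only finitely many values.

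### 8.3 Stage 3: Counting dimensions

Let $S_1,\dots,S_s$ be the projections on the summands just treated, and let $Z$ collect the others. Each $S_t$ takes at least two values, since $u$ has covariance $I$ under $\nu$.

On any tree, the field of each summand is Gaussian or bounded, so the joint moment generating function is finite. All mixed cumulants vanish, so the fields are independent, and the field of $Z$ is Gaussian. By Lemma 3, the model splits. In particular, $d_{\rm tw}<\infty$ implies splitting, and then (4) makes every $d(k)$ finite.

We may now apply Stages 1 and 2 to the class defining $d(k)$, with the same $u$ and the same summands. Its space $\mathcal L$ contains all functions of $(S_t(x_l))_{l\in B}$, for each $t$. By (14) with the covariance form $I$, it also contains all linear functions of $(Z(x_l))_{l\in B}$. These spaces are linearly independent modulo constants, because the variables are independent under $\nu^{\otimes k}$. Lemma 1 and (4) now give the second result.

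**Theorem 2.** *For a model as in Section 2 satisfying (A1)–(A3), the following are equivalent.*

1. *Messages to one node in graphs of treewidth at most two have bounded size, that is, $d_{\rm tw}<\infty$.*
2. *$d(k)<\infty$ for every $k$.*
3. *The model splits.*

*In that case the splitting can be chosen so that, for every $k\ge1$,*

$$rk\ \le\ d(k)-\sum_{t=1}^s(q_t^k-1)\ \le\ \frac{rk(rk+3)}2 .$$

## 9 Size of the messages

Table 1 collects the results.

| Model | Forest and $k$ special nodes, $d_F(k)$ | General graphs, $d(k)$ |
|---|---|---|
| Gaussian | $O(k^2)$ | $O(k^2)$ |
| Splits, not Gaussian | $\Omega(2^k)$, finite | $\sum_t(q_t^k-1)+O(k^2)$ |
| Does not split | $\Omega(2^k)$; infinite for large $k$ on a connected state space | Infinite for all $k\ge1$ |

*Table 1. Size of exact messages under the assumptions of Section 2.*

On a connected state space there are no finite components, and there is a simple necessary condition for splitting. By (3), each function $x\mapsto\log\psi(x,z)-\log\psi(x,z')$ must be affine in $Z(x)$. It is then either constant or unbounded in both directions.

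This excludes every interacting model on a compact connected space, such as a model of angles. It also excludes $\psi(x,x')=e^{-F(x-x')}$ on $\mathbb R$ with $F\ge0$ Lipschitz and nonconstant, which covers the total variation, Huber and Student priors.

**Example**

The following model shows that treewidth two cannot be lowered to one in Theorem 2. Let $\Omega=(0,\infty)$, $\mu(dx)=e^{-x}dx$, and $\varphi_y(x)=xe^{-xy}$ for $y>0$. Take the kernel of autoregressive gamma type [4]

$$\psi(x,x')=e^{-x-x'}\sum_{j\ge0}\frac{(xx')^j}{j!\,(j+1)!}.$$

We have $e^{-x-x'}\le\psi\le\exp(-(\sqrt x-\sqrt{x'})^2)$, so (A2) holds with $b(x)=1+x$. Assumption (A1) is clear, and (A3) follows from uniqueness of the Laplace transform. Termwise integration gives

$$\int_0^\infty\psi(x,z)\,ze^{-hz}\,dz=\frac1{(1+h)^2}\exp\Big(-\frac{h}{1+h}\,x\Big).$$

By induction, every message to a node of a tree is proportional to $e^{-cx}$, and one number describes it.

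For $z>z'$, however, $\log\psi(x,z)-\log\psi(x,z')$ is nonconstant and bounded below. The model does not split, and so $d_{\rm tw}=\infty$.

## 10 Concluding remarks

Gaussian and finite state models are usually presented as two convenient cases in which messages can be written down. Among the observable pairwise models of Section 2, their independent combinations are the only cases once loops and arbitrary degrees are allowed. Only in the Gaussian case is the size polynomial in the number of boundary nodes.

The results have four limitations.

- The graphs we use have nodes of large degree, and some such freedom is needed. For $\psi=(1+xx')/2$ on $[0,1]$, messages in graphs of bounded degree are polynomials of bounded degree.
- Observability cannot simply be dropped, since an independent unobserved component can be added to a model without changing any ratio of messages.
- Theorem 1 counts special nodes as in [10]. The number $L$ of [14] counts both ends of every edge outside the spanning tree, and it is large for our graphs. No exponential bound on size holds in terms of $L$, because in a finite state model the spanning tree can be contracted to fewer than $2L$ nodes.
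- When the size is unbounded, we have not determined how fast it grows with the number of nodes.

It would be interesting to obtain the corresponding classification for graphs of bounded degree, and in particular for grids.
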